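# THE ZIPPERING LAW: EXACT LIMITS ON LAYERWISE ALIGNMENT WITH A WIDE RANDOM NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a task's hidden hierarchy must a network contain if it solves the task only in part? We answer this exactly, in the large-width limit, for tasks generated by a random deep teacher. The teacher has Gaussian inputs and weights and a standardized Lipschitz activation. All its widths, including the output width, are proportional to the input dimension $n$. The student is any feedforward network of fixed depth, bounded operator norms and uniformly Lipschitz activations, with either bounded curvature or $O(n)$ units. It may depend arbitrarily on the teacher and need not be minimal. We characterize all possible tables of ridge $R^2$ for predicting each teacher layer from the student's first $t$ layers. Two consequences follow. First, agreement *improves* upstream. Any positive output $R^2$ forces the error at earlier teacher layers to decay exponentially with their distance from the output, and we find the exact worst case. Second, we obtain the exact best accuracy at every student depth. In this class, a deep random ReLU teacher can be compressed to about 90.7% of its depth and no further.

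## 1 INTRODUCTION

Networks trained separately on one task have partly interchangeable representations, and the agreement is often strongest in early layers (Li et al., 2015; Kornblith et al., 2019). The contravariance principle attributes this to the task: a demanding problem leaves few ways to solve it (Cao & Yamins, 2024).

Anonymous (2026) and Yamins & Nayebi (2026) formalize the principle as *zippering*, in which agreement at the last layer propagates backward. The approximate theorem of Anonymous (2026) needs a common activation function, minimality, regularity, and a sufficiently small terminal error. Its bound acquires an unevaluated factor at each backward step. Measured networks, however, are redundant and agree only moderately. This leaves the quantitative question open. If one network explains half of the variance of another's output, what must they share?

We solve this problem for a random teacher and students of bounded gain. The answer is governed by the teacher's dual activation $K$, a convex map of $[0,1]$ onto itself. We prove three results in this setting.

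1. **The zippering law.** An explicit system of inequalities is necessary and sufficient for an array to be a limiting table of layerwise alignments.
2. **Agreement grows upstream.** Output accuracy $r>0$ forces alignment at least $K^{-m}(r)$ at $m$ layers before the output. This tends to one exponentially fast. The bound is attained whenever it exceeds the alignment of a linear model.
3. **An exact depth hierarchy.** The best accuracy of a depth-$T$ student on a depth-$L$ teacher is a probability for a branching process. It is less than one for every $T<L$.

All three rest on a local theorem that needs no randomness in the weights. A smooth network of bounded gain can represent the nonlinear part of a function of a distributed feature only to the extent that strictly earlier layers represent the feature *linearly*.

## 2 RELATED WORK

**Identifiability and recovery.** Under suitable conditions, the exact input–output function determines a network's parameters (Fefferman & Markel, 1993; Vlačić & Bölcskei, 2021; Grillo & Montúfar, 2026). Grohs & Trödler (2026) prove stability on compact sets of regular tanh parameters. Tian (2020) obtains lowest-layer specialization of overparameterized ReLU students when per-sample gradients are small. These results concern exact or nearly exact fits. We draw a weaker conclusion, linear decodability, but obtain it at every accuracy, across architectures, and with exact constants.

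**Depth separation.** Eldan & Shamir (2016) and Daniely (2017) separate one hidden layer from two. Telgarsky (2016) separates widely different depths using oscillation. Recent results include separations for Gaussian inputs (Bortolotto et al., 2026; Bruna, 2026), and between constant and logarithmic depth under norm control (Ren et al., 2026). With polynomially bounded weights, separating larger constant depths meets barriers from circuit complexity (Vardi & Shamir, 2020). We use the smaller class of bounded operator norms and a vector-valued target. There we separate all consecutive depths and compute the optimal error. We know of no earlier result of this kind.

**Random networks and Gaussian analysis.** The dual activation describes how a random network propagates the correlation of two inputs (Daniely et al., 2016; Poole et al., 2016). Liang & Tran-Bach (2022) interpret its iterates as a branching process. The accuracy of a linear student is familiar from Gaussian equivalence (Cui et al., 2023). Our contribution is to show that this map also constrains students chosen with full knowledge of the teacher. Our distributed features come from the second-order Poincaré inequality of Chatterjee (2009). Subtracting mean derivatives to define innovations resembles the Onsager correction in message passing (Bayati & Montanari, 2011).

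## 3 THE ZIPPERING LAW

Let $x\sim N(0,I_n)$. Expectations and covariances are over $x$, and "almost surely" refers to the teacher's weights. The *teacher* has $L\ge1$ hidden layers:

$$z_1=W_1x,\qquad z_{\ell+1}=W_{\ell+1}\varphi(z_\ell)\quad(1\le\ell\le L).$$

Its output is $z_{L+1}$. The matrices $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have independent $N(0,1/n_{\ell-1})$ entries. Here $n_0=n$, and each ratio $n_\ell/n$ stays between two positive constants as $n\to\infty$.

The activation $\varphi$ is Lipschitz, nonlinear and *standardized*: $\varphi(G)$ has mean zero and variance one for $G\sim N(0,1)$. ReLU, Softplus, GELU and tanh qualify after shifting and scaling their values. Expand $\varphi=\sum_{k\ge1}\varphi_k\mathrm{He}_k/\sqrt{k!}$ in Hermite polynomials, and put

$$K(r)=\sum_{k\ge1}\varphi_k^2r^k,\qquad a=\varphi_1^2,\qquad J(r)=K(r)-ar,\qquad \chi=K'(1)=\mathbb E\varphi'(G)^2.$$

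Then $0\le a<1<\chi<\infty$. The map $K$ is an increasing, strictly convex bijection of $[0,1]$. We write $K^{-m}$ for the $m$th iterate of its inverse.

**Definition 1 (Admissible students).** A *student* of depth $T$ has activities $h=(h^0,\dots,h^T)$ and output $f$, where

$$h^0=x,\qquad u^t=V_t\,h^{<t}+b_t,\qquad h^t_w=\psi_w(u^t_w),\qquad f=Vh+b.$$

The preactivations $u^t$ are divided into disjoint groups $u_w^t$, one for each unit $w$. Each unit has its own activation $\psi_w$.

The student is *$\Lambda$-admissible* if the operator norms of $V_t$ and $V$, the group sizes, and the Lipschitz constants of the $\psi_w$ are at most $\Lambda$, and at least one of the following holds:

- every $\psi_w$ is $C^2$ with $\|\nabla^2\psi_w\|_{\rm op}\le\Lambda$, and the widths are arbitrary;
- there are at most $\Lambda n$ units.

A sequence of students, indexed by an infinite set of $n$, is *admissible* if $T$ and $\Lambda$ do not depend on $n$.

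The class allows skip connections and arbitrary redundancy. For large enough $\Lambda$ it contains the teacher. We make no assumption about how a student was found.

**Definition 2 (Alignment table).** For a scalar feature $F$ and a penalty $\lambda>0$, let

$$\mathcal E_{t,\lambda}(F)=\max_c\big[\,2\operatorname{Cov}(F,c\cdot h^{\le t})-\operatorname{Var}(c\cdot h^{\le t})-\lambda|c|^2\,\big].$$

This is the variance explained by ridge regression on the student's first $t$ layers and its input, net of the penalty. Put $R^2_{\ell,t}(\lambda)=\operatorname{avg}_j\mathcal E_{t,\lambda}(z_{\ell,j})$. A sequence of students has *alignment table* $\rho=(\rho_{\ell,t})$ if

$$\lim_{\lambda\downarrow0}\ \limsup_{n}\ |R^2_{\ell,t}(\lambda)-\rho_{\ell,t}|=0\qquad(1\le\ell\le L+1,\ 0\le t\le T).$$

The student's *accuracy* is $1-\mathbb E|z_{L+1}-f|^2/n_{L+1}$.

Teacher preactivations have variance tending to one, so these numbers are fractions of variance explained. By monotonicity in $\lambda$, every sequence has a subsequence with a table. Taking $n\to\infty$ first excludes decoders that rely on diverging coefficients.

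### 3.1 The possible alignment tables

Given an array $\rho$, put $e_{\ell,t}=\rho_{\ell+1,t}-a\rho_{\ell,t}$. Call $\rho$ *feasible* if $\rho_{1,t}=1$ for all $t$ and

$$e_{\ell,0}=0,\qquad e_{\ell,t-1}\le e_{\ell,t}\le J(\rho_{\ell,t-1})\qquad(1\le\ell\le L,\ 1\le t\le T).\tag{1}$$

**Theorem 1 (The zippering law).** *For the random teacher above:*

*(a) Almost surely, every alignment table of an admissible sequence of students is feasible.*

*(b) Each feasible array is almost surely the table of a sequence of $\Lambda_0$-admissible students whose accuracy tends to $\rho_{L+1,T}$. The constant $\Lambda_0$ depends only on $\varphi$, $L$, $T$ and the bounds on the width ratios.*

The term $a\rho_{\ell,t}$ passes through the linear part of $\varphi$ at no cost. The increment $e_{\ell,t}$ is the nonlinear part that the student has computed. It is limited by how well the student represented the input of that nonlinearity one layer earlier. Appendices B and C prove the two directions.

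### 3.2 Partial agreement at the output forces near-perfect agreement upstream

**Theorem 2 (Sharp zippering).** *Almost surely, every admissible sequence with table $\rho$ satisfies $\rho_{\ell+1,T}\le K(\rho_{\ell,T})$. If its accuracy is at least $r-o(1)$, where $0<r<1$, then*

$$\rho_{\ell,T}\ \ge\ \max\{a^{\ell-1},\,K^{-m}(r)\},\qquad m=L+1-\ell.\tag{2}$$

*For each $\ell$ and $r$, equality is almost surely attained by admissible students of depth $L$. Moreover,*

$$1-K^{-m}(r)\le(1-r)\Big(\frac{1-r}{1-K(r)}\Big)^m,\qquad \big(1-K^{-m}(r)\big)^{1/m}\longrightarrow\frac1\chi<1.$$

For ReLU,

$$K(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r-1}{\pi-1}.$$

Fifteen iterations of this map take $0.99$ to about $0.44$. A student that explains half of the output variance therefore explains at least 99% of every teacher layer fifteen or more steps upstream.

The bound involves neither the student's depth nor its gain. Any two admissible students of accuracy $r$ thus contain nearly the same linear copy of each layer far enough upstream. This is a quantitative contravariance principle: at fixed accuracy, a deeper task forces closer convergence at any given layer.

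### 3.3 Alignment is ordered, and depth has an exact price

By (1), $\rho_{\ell+1,t}=1$ requires $\rho_{\ell,t-1}=1$. Teacher layers therefore become fully decodable at strictly increasing student depths. The law also says exactly what a student loses by being too shallow.

Consider the Galton–Watson tree in which a vertex has $k$ children with probability $\varphi_k^2$. Call a vertex *branching* if it has at least two children. Let $N_L$ be the largest number of branching ancestors of a vertex in generation $L$.

**Theorem 3 (Exact depth hierarchy).** *Fix $L$, $T$ and $\Lambda\ge\Lambda_0$. Almost surely, the supremum of the accuracy over $\Lambda$-admissible students of depth $T$ converges to $p_{L,T}=\mathbb P(N_L\le T)$. These numbers satisfy*

$$p_{L,T}=a\,p_{L-1,T}+J(p_{L-1,T-1}),\qquad p_{0,T}=1\ \ (T\ge0),\qquad p_{L,-1}=0.$$

*In particular, $p_{L,T}<1$ exactly when $T<L$. As $L\to\infty$, $p_{L,\lfloor cL\rfloor}$ tends to $0$ for $0\le c<\kappa$ and to $1$ for $c>\kappa$, where*

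$$\kappa=\inf_{s>0}\ \frac{\log\big(a+(\chi-a)e^s\big)}{s}.$$

For ReLU, $p_{2,1}\approx0.866$ and $\kappa\approx0.907$. If $\chi-a\ge1$, then $\kappa=1$, and no fixed fraction of the depth can be removed. Appendix D derives Theorems 2 and 3 from Theorem 1.

### 3.4 The local law: a distributed feature must first be represented linearly

Call a sequence of centered $C^2$ features $g:\mathbb R^n\to\mathbb R$, each with bounded second derivatives, *distributed* if

$$\sup_x|\nabla g|=O(1),\qquad \mathbb E\|\nabla^2g\|_{\rm op}^2\to0.$$

Linear features of bounded norm are distributed. So are the teacher's centered preactivations, each of which pools many weak nonlinear contributions.

**Theorem 4 (Local law).** *Let $z$ be any distributed feature with variance tending to one. Consider any admissible sequence of students with bounded curvature. Along a subsequence on which the limits exist, put $\rho_t(F)=\lim_{\lambda\downarrow0}\lim_n\mathcal E_{t,\lambda}(F)$. Then, for $t\ge1$,*

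$$a\rho_t(z)\ \le\ \rho_t(\varphi(z))\ \le\ a\rho_t(z)+J(\rho_{t-1}(z)).$$

*The left inequality is an equality if $\|\operatorname{Cov}(z,u^{\le t})\|_\infty\to0$.*

The last clause leads from linear decodability to individual units. To capture any of the nonlinear part of $\varphi(z)$, a student needs a single preactivation with nonvanishing covariance with $z$.

Theorem 4 alone does not give Theorem 1. Since $J$ is convex, a student might gain by representing some teacher units perfectly and ignoring the rest. We show that this is impossible: almost all units in a teacher layer are equally decodable (Lemma 7).

## 4 FROM THEOREMS TO MEASUREMENTS

The table can be estimated by held-out ridge regression in a teacher–student experiment. The results make three predictions for wide students of bounded gain:

- The points $(\rho_{\ell,T},\rho_{\ell+1,T})$ lie between the line $ar$ and the curve $K(r)$, with no fitted parameter.
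- Unitwise $R^2$ concentrates within each teacher layer.
- No training method exceeds accuracy $p_{L,T}$ in the limit.

We have not run these experiments. The decimals above are evaluations of the stated formulas.

## 5 DISCUSSION AND LIMITATIONS

**Forward instability produces backward convergence.** Since $\chi>1$, each teacher layer amplifies small discrepancies. Theorem 1 shows that no admissible student can evade this amplification. A discrepancy that is moderate at the output must therefore have been very small far upstream. Bounded gain takes the place that minimality has in earlier zippering theorems.

**Scope.** The gain bound cannot simply be dropped, since one unrestricted hidden layer approximates every teacher. Our proof uses Gaussian inputs and an output of width proportional to $n$. It does not cover scalar outputs. Width tends to infinity before depth does, and we give no rate in $n$. Alignment uses all student layers up to $t$, and we do not claim a one-to-one matching of units. The global law is proved for random teachers only, although Theorem 4 applies to any distributed feature.

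## A DISTRIBUTED FEATURES IN NETWORKS OF BOUNDED GAIN

### A.1 Common setup

All objects are sequences in $n$. To prove an asymptotic inequality, we may pass to a subsequence on which bounded scalars converge. An $o(1)$ estimate that holds along every sequence of unit indices holds uniformly in the index. Unmarked matrix norms are operator norms.

A network is *smooth* if it satisfies the norm, group-size and Lipschitz bounds of Definition 1, and its activations are $C^2$ with uniformly bounded Hessians. Constants $C$ may depend on $\Lambda$, the depths, the width ratios and the Lipschitz constant of $\varphi$. They do not depend on penalties or on curvature bounds. Constants $C'$ and $o(1)$ terms may depend on both.

We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. It shows that the covariance matrix of an $O(1)$-Lipschitz vector has norm $O(1)$. By Gaussian concentration, each moment of a centered $O(1)$-Lipschitz feature is $O(1)$.

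Call a $C^1$ vector field $v$, of any output dimension, *steady* if $\sup|v|=O(1)$ and its Jacobian satisfies $\mathbb E\|Dv\|^2\to0$. The gradient of a distributed feature is steady.

**Lemma 1 (Steady fields concentrate).** *If $v$ and $v'$ are steady and have the same dimension, then $\operatorname{Var}(v\cdot v')\to0$ and $\mathbb E\|v-\mathbb Ev\|_\infty^4\to0$.*

*Proof.* The first claim follows from the Poincaré inequality. For the second, center $v$ and let $b=\sup|v|$. Each coordinate satisfies $|\nabla v_i|\le\|Dv\|$. Applying the Poincaré inequality to $v_i^2$ and to $v_i$ gives

$$\sum_i\mathbb Ev_i^4=\sum_i\operatorname{Var}(v_i^2)+\sum_i(\mathbb Ev_i^2)^2\le4b^2\,\mathbb E\|Dv\|^2+b^2\,\mathbb E\|Dv\|^2.\qquad\square$$

For a distributed $g$, let $x'$ be an independent copy of $x$ and define

$$Y_g(x)=\int_0^1\mathbb E_{x'}\nabla g\big(\alpha x+\sqrt{1-\alpha^2}\,x'\big)\,d\alpha,\qquad \partial_gF=Y_g\cdot\nabla F.$$

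By Jensen's inequality, $Y_g$ is steady. The Gaussian covariance formula states that

$$\operatorname{Cov}(g,F)=\mathbb E\,\partial_gF\tag{3}$$

for every $C^1$ function $F$ with polynomially bounded gradient.

**Lemma 2 (Joint normality, after Chatterjee).** *If $g$ and $g'$ are distributed, then $\partial_gg'-\operatorname{Cov}(g,g')\to0$ in $L^2$. Finitely many distributed features with convergent covariances converge to a Gaussian vector, in law and in all moments.*

*Proof.* The first claim follows from (3) and Lemma 1. For a polynomial $p$ in distributed features $g_1,\dots,g_m$, it gives

$$\mathbb E[g_i\,p]=\sum_k\operatorname{Cov}(g_i,g_k)\,\mathbb E[\partial_kp]+o(1).$$

This is the recursion for Gaussian moments, and those moments determine the law. $\square$

### A.2 Innovations

Fix a smooth network. Let $D_t(x)$ be the Jacobian of the activation map of layer $t$ at $u^t(x)$. Let $\mathcal D(x)$ be the strictly lower block-triangular matrix whose block row $t\ge1$ is $D_tV_t$. Put

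$$M(x)=(I-\mathcal D(x))^{-1},\qquad \bar M=\mathbb EM,\qquad \xi=\bar M^{-1}(h-\mathbb Eh).$$

The chain rule gives $Dh=M\iota$, where $\iota$ is the inclusion of the input block. Both $M$ and $\bar M$ are block triangular with $T+1$ identity blocks on the diagonal. Hence $\|M\|,\|\bar M\|,\|\bar M^{-1}\|\le C$.

We call the coordinates of $\xi$ *innovations*. We have $\xi^0=x$, and $\xi^{\le t}$ is the innovation vector of the network truncated at depth $t$.

A deterministic vector $c=(c^0,\dots,c^T)$ is *flat* if $|c|=O(1)$ and $\|c^t\|_\infty\to0$ for every $t\ge1$. No smallness is required of the input block.

**Lemma 3 (Flat vectors and distributed features).** *In a smooth network:*

*(a) If $c$ is flat, then $c\cdot\xi$ is distributed.*

*(b) If $g$ is distributed, then $\gamma=\operatorname{Cov}(g,\xi)$ is flat and $\partial_gh-M\gamma$ is steady.*

*(c) If $g$ is distributed and $\|\operatorname{Cov}(g,u^t)\|_\infty\to0$ for all $t$, then $\partial_gh$ is steady.*

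*Proof.* (a) Put $c'=\bar M^{-\top}c$ and $\beta(x)=M(x)^\top c'$. Then $\sup|\beta|=O(1)$, $\mathbb E\beta=c$, and $\nabla(c\cdot\xi)=\beta^0$. The vector $\beta$ satisfies the backpropagation equation $\beta=c'+\mathcal D^\top\beta$. The Jacobian of $D_t^\top\beta^t$ is

$$\operatorname{diag}_w\big(\beta_w^t\nabla^2\psi_w\big)\,Du^t+D_t^\top D\beta^t.$$

Therefore

$$\|D\beta^s\|\le C'\sum_{t>s}\big(\|\beta^t\|_\infty+\|D\beta^t\|\big).$$

The block $\beta^T$ is constant. Suppose $\beta^t$ is steady for all $t>s$. Lemma 1 and the flatness of $c$ give $\mathbb E\|\beta^t\|_\infty^2\to0$ for those $t$. Thus $\beta^s$ is steady. Descending to $s=0$ proves (a).

(b), (c) For any deterministic $\gamma$ of bounded norm, put $v=\partial_gh-M\gamma=M(\iota Y_g-\gamma)$. Then $\sup|v|=O(1)$ and

$$v^0=Y_g-\gamma^0,\qquad v^t=D_tp^t-\gamma^t,\qquad p^t:=V_tv^{<t}.$$

Suppose $\|\mathbb Ep^t\|_\infty\to0$ for all $t$. We show by induction that $v$ is steady. The block $v^0$ is steady. If $v^{<t}$ is steady, so is $p^t$, and Lemma 1 gives $\mathbb E\|p^t\|_\infty^2\to0$. Differentiating as in (a),

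$$\|Dv^t\|\le C'\big(\|p^t\|_\infty+\|Dp^t\|\big),$$

so $v^t$ is steady.

For (b), take $\gamma=\operatorname{Cov}(g,\xi)$. By (3), $\mathbb Ev=\operatorname{Cov}(g,h)-\bar M\gamma=0$. Hence $\mathbb Ep^t=0$, and the induction applies. Moreover $\gamma^t=\mathbb E[D_tp^t]$, so $\|\gamma^t\|_\infty\le C\,\mathbb E\|p^t\|_\infty\to0$.

For (c), take $\gamma=0$. Then $\mathbb Ep^t=\operatorname{Cov}(g,u^t)$ by (3), and the induction again applies. $\square$

### A.3 Ridge regression preserves distributed features

We now penalize coefficients in the innovation basis. Let $\Sigma_t=\operatorname{Cov}(\xi^{\le t})$, and define

$$c_F=(\Sigma_t+\lambda I)^{-1}\operatorname{Cov}(F,\xi^{\le t}),\qquad \Pi_{t,\lambda}F=c_F\cdot\xi^{\le t},\qquad Q_{t,\lambda}(F)=\operatorname{Cov}(F,\Pi_{t,\lambda}F).$$

The operator $\Pi_{t,\lambda}$ is self-adjoint on centered features, with $0\preceq\Pi_{t,\lambda}\preceq I$. The number $Q_{t,\lambda}(F)$ is the maximum in Definition 2 with $\xi$ in place of $h$, attained at $c_F$. It is therefore nondecreasing in $t$, and

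$$\mathcal E_{t,C\lambda}(F)\le Q_{t,\lambda}(F)\le\mathcal E_{t,\lambda/C}(F).\tag{4}$$

The normal equations give

$$\operatorname{Cov}(F-\Pi_{t,\lambda}F,\xi^{\le t})=\lambda c_F,\qquad \operatorname{Var}(\Pi_{t,\lambda}F)+\lambda|c_F|^2=Q_{t,\lambda}(F)\le\operatorname{Var}F.\tag{5}$$

**Lemma 4.** *For fixed $\lambda>0$, if $g$ is distributed, then so is $\Pi_{t,\lambda}g$.*

*Proof.* We have $\Sigma_tc=\operatorname{Cov}(c\cdot\xi^{\le t},\xi^{\le t})$. By Lemma 3(a,b), $\Sigma_t$ therefore maps flat vectors to flat vectors. So does every fixed polynomial in $\Sigma_t$. The spectrum of $\Sigma_t$ lies in $[0,C]$, where $1/(s+\lambda)$ is a uniform limit of polynomials. Hence $(\Sigma_t+\lambda I)^{-1}$ preserves flatness. By Lemma 3(b), $c_g$ is flat. Now apply Lemma 3(a). $\square$

### A.4 Proof of the local law

Let $\eta(u)=\varphi(u)-\varphi_1u$ be the nonlinear part of $\varphi$. For $s\in[0,1]$, put $\eta_s(u)=\mathbb E\,\eta(u+\sqrt{1-s}\,G)$.

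We use Wick products (Janson, 1997). For a centered Gaussian pair $(Z,\hat Z)$, the polynomials ${:}Z^i\hat Z^k{:}$ have exponential generating function

$$\exp\big(\alpha Z+\alpha'\hat Z-\tfrac12\operatorname{Var}(\alpha Z+\alpha'\hat Z)\big).$$

Products of different total degrees are orthogonal. If both variances are at most one, a product of degree $k$ has second moment at most $k!$. If $\operatorname{Var}\hat Z=s$, then

$$\eta_s(\hat Z)=\sum_{k\ge2}\varphi_k\,{:}\hat Z^k{:}/\sqrt{k!},\qquad \mathbb E\,\eta_s(\hat Z)^2=J(s).\tag{6}$$

**Lemma 5 (Replacing a feature by its estimate).** *Let $z$ and $\hat z$ be distributed, with $\operatorname{Var}z\to1$ and $\operatorname{Var}\hat z\to s\le1$. Put $\zeta=z-\hat z$. For every $O(1)$-Lipschitz $C^1$ feature $F$,*

$$\big|\operatorname{Cov}\big(\eta(z)-\eta_s(\hat z),F\big)\big|\le\sqrt{\chi\operatorname{Var}(\partial_\zeta F)}+o(1).$$

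*Proof.* Center $F$. Along a subsequence, $(z,\hat z)$ has a Gaussian limit $(Z,\hat Z)$, which we use to define Wick polynomials. For a polynomial $p$ in two variables, put

$$\mathcal Sp=(z-\hat z)p-\operatorname{Cov}(Z-\hat Z,Z)\,\partial_1p-\operatorname{Cov}(Z-\hat Z,\hat Z)\,\partial_2p.$$

Apply (3) to $\zeta$ and $p(z,\hat z)F$. By Lemma 2,

$$\mathbb E[(\mathcal Sp)F]=\mathbb E[p\,\partial_\zeta F]+o(1).\tag{7}$$

The generating function shows that $\mathcal S$ is Wick multiplication by $z-\hat z$. For $p_k=\sum_{i=0}^{k-1}{:}z^i\hat z^{k-1-i}{:}$, the sum telescopes to

$$\mathcal Sp_k={:}z^k{:}-{:}\hat z^k{:}.$$

The limiting second moment of $p_k$ is at most $k^2(k-1)!=k\cdot k!$.

Take $p=\sum_{k=2}^{k_0}\varphi_kp_k/\sqrt{k!}$. Its limiting mean is zero, and its limiting second moment is at most $\sum_kk\varphi_k^2=\chi$. Since $\partial_\zeta F$ is bounded, the right side of (7) has modulus at most $\sqrt{\chi\operatorname{Var}(\partial_\zeta F)}+o(1)$.

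By (6) and Lemma 2, the limiting $L^2$ distance between $\mathcal Sp$ and $\eta(z)-\eta_s(\hat z)$ is at most $2(\sum_{k>k_0}\varphi_k^2)^{1/2}$. Let $k_0\to\infty$. $\square$

From now on, extend $J$ by the constant $J(1)$ to the right of $1$.

**Proposition 1 (The local law at fixed penalties).** *Let the student be smooth, and let $z$ be distributed with variance tending to one. For fixed $\lambda,\mu>0$,*

$$Q_{t,\lambda}(\varphi(z))=a\,Q_{t,\lambda}(z)+Q_{t,\lambda}(\eta(z))+o(1),\tag{8}$$

$$Q_{0,\mu}(\eta(z))=o(1),\qquad Q_{t,\mu}(\eta(z))\le J\big(Q_{t-1,\lambda}(z)\big)+C\lambda/\mu+o(1)\quad(t\ge1).\tag{9}$$

*Proof.* Since $\mathbb E[G\eta(G)]=0$, Lemma 2 gives $\operatorname{Cov}(\eta(z),g)\to0$ for every distributed $g$. Taking $g=\Pi_{t,\lambda}z$, which is distributed by Lemma 4, removes the cross term in (8). Taking the linear feature $g=\Pi_{0,\mu}\eta(z)$ proves the first part of (9).

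For $t\ge1$, truncate the student at depth $t$. Let $\hat z=\Pi_{t-1,\lambda}z$ and $\zeta=z-\hat z$, both distributed. Pass to a subsequence on which $\operatorname{Var}\hat z\to s$.

By (5), the vector $\gamma=\operatorname{Cov}(\zeta,\xi)$ satisfies $|\gamma^{<t}|\le\sqrt{\lambda\operatorname{Var}z}$. The last block column of $M$ is constant, so $M(x)\gamma$ stays within $C\sqrt\lambda$ of a constant vector. Lemmas 3(b) and 1 now give, for $F=c\cdot\xi$ with $|c|=O(1)$,

$$\sqrt{\operatorname{Var}(\partial_\zeta F)}\le C\sqrt\lambda\,|c|+o(1).$$

By Lemma 5 and (6),

$$\operatorname{Cov}(\eta(z),F)\le\sqrt{J(s)\operatorname{Var}F}+C\sqrt\lambda\,|c|+o(1).$$

Take $c$ to be the maximizer for $Q_{t,\mu}(\eta(z))$, which is bounded by (5). Then

$$Q_{t,\mu}(\eta(z))\le\big[2\sqrt{J(s)\operatorname{Var}F}-\operatorname{Var}F\big]+\big[2C\sqrt\lambda|c|-\mu|c|^2\big]+o(1)\le J(s)+C^2\lambda/\mu+o(1).$$

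Finally, $\operatorname{Var}\hat z\le Q_{t-1,\lambda}(z)$ by (5). $\square$

*Proof of Theorem 4.* Use (8) at penalty $\mu$ and (9) with $\lambda=\mu^2$. Let $n\to\infty$ and then $\mu\downarrow0$. By (4), this gives both inequalities.

If $\|\operatorname{Cov}(z,u^{\le t})\|_\infty\to0$, then $\partial_zh^{\le t}$ is steady by Lemma 3(c). Lemma 5 with $\hat z=0$ and $F=\Pi_{t,\mu}\eta(z)$ gives $Q_{t,\mu}(\eta(z))\to0$. Equality follows from (8). $\square$

## B EVERY ALIGNMENT TABLE IS FEASIBLE

Until Section B.4, we assume that the students are smooth and that $\varphi$ is $C^2$ with bounded second derivative. Almost surely, all $\|W_\ell\|\le C$ for large $n$. The teacher is then a smooth network as well.

### B.1 Random readouts

Let $\mathcal M_k$ be the set of square matrices with at most $k$ nonzero entries in each row and column, all of modulus at most $k$.

**Lemma 6.** *Let $w_j$ be the rows of $W_{\ell+1}$, where $0\le\ell\le L$. Suppose that $W_1,\dots,W_\ell$ determine a smooth network with $O(n)$ units, finitely many $\mathbb R^{n_\ell}$-valued linear readouts $H$ of it with bounded operator norms, and $O(n)$ features $F$ of bounded variance. Assume these bounds are uniform when $\|W_1\|,\dots,\|W_\ell\|\le C$. Write $H-\mathbb EH=A\xi$ in terms of the network's innovations. Almost surely, along all sequences of indices:*

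*(a) $w_j\cdot(H-\mathbb EH)$ is distributed;*

*(b) $\operatorname{Cov}(w_j\cdot H,w_{j'}\cdot H')=\mathbf 1_{j=j'}\operatorname{tr}\operatorname{Cov}(H,H')/n_\ell+o(1)$, and $\operatorname{Cov}(w_j\cdot H,F)=o(1)$;*

*(c) for every $k$,*

$$\sup_{S\in\mathcal M_k}\ \operatorname{avg}_j\big|w_j^\top ASA^\top w_j-\operatorname{tr}(ASA^\top)/n_\ell\big|\to0.$$

*Proof.* Condition on $W_1,\dots,W_\ell$ with norms at most $C$, and fix $\varepsilon>0$. For a deterministic vector $b$ and matrix $N$ of bounded norm, each of the quantities

$$w_j\cdot b,\qquad w_j^\top Nw_{j'}-\mathbf 1_{j=j'}\operatorname{tr}N/n_\ell$$

exceeds $\varepsilon$ in modulus with probability at most $2e^{-cn}$. Here $c>0$ depends on $\varepsilon$ and the norm bounds. These are the Gaussian tail bound and the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

A union bound over $O(n^2)$ quantities and the Borel–Cantelli lemma give (b). They also show that all entries of the vectors $A^\top w_j$ tend to zero uniformly. Lemma 3(a) then gives (a).

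For (c), round the entries of $S$ toward zero to multiples of $\varepsilon/k$. This changes $S$ by at most $\varepsilon$ in operator norm. It leaves $\exp(O(n\log n))$ possible matrices, each of norm at most $k^2$.

Fix one such matrix. The rows $w_j$ are independent, so the probability that more than $\varepsilon n_{\ell+1}$ of them have deviation above $\varepsilon$ is at most

$$2^{n_{\ell+1}}(2e^{-cn})^{\varepsilon n_{\ell+1}}=e^{-\Omega(n^2)}.$$

This remains summable after the union bound over rounded matrices. When $\|W_{\ell+1}\|\le C$, each exceptional row contributes $O(k^2)$. So the supremum is eventually $O(k^2\varepsilon)$. Let $\varepsilon\downarrow0$. $\square$

Apply the lemma to the teacher, with $H=x$ for $\ell=0$ and $H=\varphi(z_\ell)$ otherwise. We claim that $\bar z_{\ell,j}=z_{\ell,j}-\mathbb Ez_{\ell,j}$ is distributed and that

$$\max_j|\operatorname{Var}z_{\ell,j}-1|\to0,\qquad \operatorname{avg}_j(\mathbb Ez_{\ell,j})^2\to0.\tag{10}$$

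Distributedness is Lemma 6(a), and (10) for $\ell=1$ follows from Lemma 6(b). Suppose (10) holds at layer $\ell$. By Lemma 2, $\varphi(\bar z_{\ell,j})$ has mean $o(1)$ and variance $1+o(1)$, uniformly in $j$. It differs from $\varphi(z_{\ell,j})$ by at most $C|\mathbb Ez_{\ell,j}|$. Hence $|\mathbb EH|^2=o(n)$ and $\operatorname{tr}\operatorname{Cov}(H)/n_\ell\to1$. Lemma 6(b) and the bound on $\|W_{\ell+1}\|$ give (10) at the next layer.

The same estimate lets us replace $z_{\ell,j}$ by $\bar z_{\ell,j}$ in the averages below.

### B.2 No student can favor a positive fraction of teacher units

**Lemma 7.** *Almost surely, for every sequence of smooth students, every $1\le\ell\le L$, and $Q=Q_{t,\lambda}$ with fixed $\lambda$,*

$$\operatorname{avg}_j\big|Q(z_{\ell+1,j})-\operatorname{avg}_iQ(\varphi(z_{\ell,i}))\big|\le C\lambda+o(1).$$

*Also, $|Q(z_{1,j})-1|\le\lambda+o(1)$ uniformly in $j$.*

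*Proof.* The input is among the regressors, so

$$|c|^2/(1+\lambda)\le Q(c\cdot x)\le|c|^2.\tag{11}$$

This proves the last claim.

Let $\xi_*$ be the innovations of the teacher's first $\ell$ layers, and write $\varphi(z_\ell)-\mathbb E\varphi(z_\ell)=A\xi_*$. Define

$$S=\operatorname{Cov}(\xi_*,\Pi_{t,\lambda}\xi_*),$$

where $\Pi_{t,\lambda}$ is the student's ridge operator. The matrix $S$ is symmetric and $\|S\|\le C$. The two quantities to be compared are $w_j^\top ASA^\top w_j$ and $\operatorname{tr}(ASA^\top)/n_\ell$.

*Step 1: $S$ preserves flatness.* Let $c$ be flat. Lemma 3(a) for the teacher shows that $c\cdot\xi_*$ is distributed. Lemma 4 for the student shows that $\Pi_{t,\lambda}(c\cdot\xi_*)$ is distributed. Lemma 3(b) for the teacher then shows that $Sc$ is flat.

*Step 2: $S$ is nearly sparse.* For a hidden teacher unit $v$, let $c_{v,\delta}$ be row $v$ of $S$ with its hidden entries of modulus at least $\delta$ set to zero. Then $(Sc_{v,\delta})_v=|c_{v,\delta}|^2$.

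For each $\varepsilon>0$, there is $\delta>0$ such that $\max_v|c_{v,\delta}|\le\varepsilon$ for all large $n$. Otherwise, along a subsequence, we could choose $\delta_n\to0$ and $v_n$ with $|c_{v_n,\delta_n}|>\varepsilon$. These vectors are flat but their images under $S$ are not, contradicting Step 1.

Let $S'$ be the identity on the input block, agree with $S$ at the hidden–hidden entries of modulus at least $\delta$, and vanish elsewhere. A row of $S$ has at most $\|S\|^2/\delta^2$ such entries. Thus $S'\in\mathcal M_k$ for some $k$ independent of $n$. By symmetry and (11),

$$\|S-S'\|_F\le C(\varepsilon+\lambda)\sqrt n.$$

*Step 3: averaging.* Put $E=A(S-S')A^\top$. Then

$$\operatorname{avg}_j|w_j^\top Ew_j|\le\frac{\|W_{\ell+1}EW_{\ell+1}^\top\|_F}{\sqrt{n_{\ell+1}}}\le C(\varepsilon+\lambda),$$

and $|\operatorname{tr}E|/n_\ell$ has the same bound. Apply Lemma 6(c) to $S'$ and let $\varepsilon\downarrow0$. The almost-sure event used here depends only on the teacher. $\square$

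### B.3 Proof of Theorem 1(a) for smooth networks

Pass to a subsequence on which the following limits exist for all rational $\lambda>0$:

$$\rho_{\ell,t}(\lambda)=\lim R^2_{\ell,t}(\lambda),\quad \tilde\rho_{\ell,t}(\lambda)=\lim\operatorname{avg}_jQ_{t,\lambda}(z_{\ell,j}),\quad \tilde e_{\ell,t}(\lambda)=\lim\operatorname{avg}_jQ_{t,\lambda}(\eta(z_{\ell,j})).$$

Take $C$ to be an integer. For rational $0<\lambda\le\mu\le1$,

$$\rho_{\ell,t}(C\lambda)\le\tilde\rho_{\ell,t}(\lambda)\le\rho_{\ell,t}(\lambda/C),\qquad |\tilde\rho_{1,t}(\lambda)-1|\le\lambda,\tag{12}$$

$$|\tilde\rho_{\ell+1,t}(\lambda)-a\tilde\rho_{\ell,t}(\lambda)-\tilde e_{\ell,t}(\lambda)|\le C\lambda,\tag{13}$$

$$\tilde e_{\ell,0}(\mu)=0,\qquad \tilde e_{\ell,t-1}(\mu)\le\tilde e_{\ell,t}(\mu)\le J(\tilde\rho_{\ell,t-1}(\lambda))+C\lambda/\mu.\tag{14}$$

Here (12) follows from (4) and (11), and (13) from (8) and Lemma 7. For (14), use monotonicity in $t$ and average (9) over $j$. Since $J$ is $\chi$-Lipschitz, Lemma 7 lets us move the average inside $J$ at a cost of $C\lambda$.

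As $\lambda\downarrow0$, (12) gives $\tilde\rho(\lambda)\to\rho$ and $\rho_{1,t}=1$. Then (13) gives $\tilde e(\lambda)\to e$. Taking $\lambda=\mu^2\downarrow0$ in (14) yields (1).

### B.4 Removing smoothness

Convolve $\varphi$ with a Gaussian of variance $\varepsilon^2$ and standardize the result. The new activation has a bounded second derivative, and its Lipschitz constant is bounded uniformly for small $\varepsilon$. It differs from $\varphi(u)$ by at most $C\varepsilon(1+|u|)$. Each $z_\ell$ therefore moves by at most $C\varepsilon\sqrt n$ in $L^2$. As $\varepsilon\downarrow0$, the number $a$ converges and the function $J$ converges uniformly.

If the student has at most $\Lambda n$ units, convolve each $\psi_w$ in the same way, without standardizing. This gives a smooth student with the same gain bounds, and moves $h$ by at most $C\varepsilon\sqrt n$ pointwise. The optimal ridge matrix

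$$\operatorname{Cov}(z_\ell,h^{\le t})\big(\operatorname{Cov}(h^{\le t})+\lambda I\big)^{-1}$$

has norm at most $C/\lambda$, both before and after smoothing. Use each optimizer as a candidate in the other problem. For fixed $\lambda$, the change in $R^2_{\ell,t}(\lambda)$ then tends to zero with $\varepsilon$, uniformly in large $n$.

Apply Section B.3 for $\varepsilon=1/i$ along a diagonal subsequence in $n$. Then let $i\to\infty$ along a subsequence on which all $\tilde\rho$ and $\tilde e$ converge. The constant in (12)–(14) does not depend on curvature, so these relations persist for the original teacher and student. They imply (1) as before. This proves Theorem 1(a). $\square$

## C EVERY FEASIBLE TABLE IS ATTAINED

Let $\rho$ be feasible. By induction on $\ell$, its entries lie in $[0,1]$ and are nondecreasing in $t$. Choose $\theta_{\ell,t}\in[0,1]$ with

$$e_{\ell,t}=(1-\theta_{\ell,t})\,e_{\ell,t-1}+\theta_{\ell,t}\,J(\rho_{\ell,t-1}).\tag{15}$$

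Assign each hidden teacher unit $(\ell,j)$ a deterministic set $U_{\ell,j}\subseteq\{1,\dots,T\}$ of *update times*. Choose these sets so that their empirical law over $j$ tends to that of a random set containing each $t$ independently with probability $\theta_{\ell,t}$.

Define $\hat z_1^t=z_1$, $y_\ell^0=0$, and

$$y^t_{\ell,j}=\begin{cases}\eta_{\rho_{\ell,t-1}}(\hat z^{t-1}_{\ell,j}),&t\in U_{\ell,j},\\ y^{t-1}_{\ell,j},&\text{otherwise},\end{cases}\qquad \hat z^t_{\ell+1}=W_{\ell+1}\big(\varphi_1\hat z^t_\ell+y^t_\ell\big).$$

Student layer $t$ consists of the units $y^t_{\ell,j}$ with $t\in U_{\ell,j}$, and may be empty. The output is $\hat z^T_{L+1}$. Each $\hat z^t_\ell$ is a linear function of $h^{\le t}$ with bounded operator norm, and there are $O(n)$ units. The student is therefore $\Lambda_0$-admissible for large $n$, with $\Lambda_0$ independent of $\rho$.

We prove that

$$\operatorname{avg}_j\operatorname{Var}\hat z^t_{\ell,j}\to\rho_{\ell,t},\qquad \operatorname{avg}_j\mathbb E(z_{\ell,j}-\hat z^t_{\ell,j})^2\to1-\rho_{\ell,t},\tag{16}$$

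$$\|\operatorname{Cov}(z_\ell-\hat z^t_\ell,\,h^{\le t})\|_F=o(\sqrt n).\tag{17}$$

In Steps 1 and 2, assume that $\varphi$ is $C^2$ with bounded second derivative.

*Step 1: the estimates converge to Brownian motion.* Let $\omega$ be a standard Brownian motion. We claim that the coordinates of

$$(\hat z^0_{\ell,j},\dots,\hat z^T_{\ell,j},z_{\ell,j})$$

are distributed after centering. We also claim that the centered vector converges in law to $(\omega(\rho_{\ell,0}),\dots,\omega(\rho_{\ell,T}),\omega(1))$ along every sequence of $j$, and that the squared means have average $o(1)$. For $\ell=1$, this follows from (10).

Assume the claim at layer $\ell$. Let $\tau$ be the last update time of $(\ell,i)$ that is at most $t$, and put $s_i^t=\rho_{\ell,\tau-1}$. If there is no such time, put $s_i^t=0$. The numbers $s_i^t$ are nondecreasing in $t$, and (15) gives $\operatorname{avg}_iJ(s_i^t)\to e_{\ell,t}$.

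Up to the negligible means, coordinate $i$ of $H^t=\varphi_1\hat z^t_\ell+y^t_\ell$ has the limiting form

$$\varphi_1\omega(\rho_{\ell,t})+\eta_{s_i^t}(\omega(s_i^t)).$$

The vector $\varphi(z_\ell)$ has the same form with both times equal to one. By (6), for $t\le t'$,

$$\operatorname{tr}\operatorname{Cov}(H^t,H^{t'})/n_\ell\to a\rho_{\ell,t}+e_{\ell,t}=\rho_{\ell+1,t}.$$

The same limit holds with $\varphi(z_\ell)$ in place of $H^{t'}$. Also, $|\mathbb EH^t|^2=o(n)$.

The teacher and student units with teacher index at most $\ell$ form one smooth network determined by $W_1,\dots,W_\ell$. Lemmas 6(a,b) and 2 now give the claim at layer $\ell+1$. This proves (16).

Lemma 6(b) also shows that the variables $z_{\ell,j},\hat z^t_{\ell,j}$ belonging to different pairs $(\ell,j)$ have uniformly vanishing covariances. For pairs in different layers, apply it at the later layer.

*Step 2: nothing more is decodable.* Fix $(\ell,j)$ and $t$. Let $\hat z=\hat z^{\tau-1}_{\ell,j}$, where $\tau$ is the last update time at most $t$. If there is none, let $\hat z=0$. Let $\zeta$ be the centered version of $z_{\ell,j}-\hat z$.

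Every student preactivation in layers at most $t$ has vanishing covariance with $\zeta$. For preactivations attached to $(\ell,j)$, this follows from the independence of Brownian increments. For the others, it follows from the end of Step 1. By Lemma 3(c), $\partial_\zeta h^{\le t}$ is steady.

Put $q_\ell=\eta(z_\ell)-y^t_\ell$. Apply Lemmas 1 and 5 with $F=c\cdot h^{\le t}$, for arbitrary unit vectors $c$. Restoring the means gives

$$|\operatorname{Cov}(q_{\ell,j},h^{\le t})|\le o(1)+C\big(|\mathbb Ez_{\ell,j}|+|\mathbb E\hat z|\big),$$

uniformly in $j$. Hence $\|\operatorname{Cov}(q_\ell,h^{\le t})\|_F=o(\sqrt n)$. Since

$$z_{\ell+1}-\hat z^t_{\ell+1}=W_{\ell+1}\big(\varphi_1(z_\ell-\hat z^t_\ell)+q_\ell\big),$$

induction on $\ell$ proves (17).

*Step 3: Lipschitz activations.* Keep the update sets fixed. Run the construction with the smoothed activation of Section B.4, defining its table recursively by (15). That table converges to $\rho$ as $\varepsilon\downarrow0$. We also have

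$$|\eta_s(u)-\eta_{s'}(u)|\le C\big|\sqrt{1-s}-\sqrt{1-s'}\big|.$$

So the $L^2$ change in each of $z_\ell$, $\hat z_\ell^t$ and $h$, divided by $\sqrt n$, tends to zero with $\varepsilon$, uniformly in large $n$. Statement (16) passes to the limit. So does (17), because

$$\|\operatorname{Cov}(X,X')\|_F^2\le\mathbb E|X|^2\,\|\operatorname{Cov}(X')\|$$

for any two random vectors.

*Step 4: conclusion.* Use the coefficients of $\hat z^t_\ell$ in Definition 2. By (16), $R^2_{\ell,t}(\lambda)\ge\rho_{\ell,t}-C\lambda-o(1)$. Conversely, completing two squares gives

$$\mathcal E_{t,\lambda}(z_{\ell,j})\le\operatorname{Var}\hat z^t_{\ell,j}+\lambda^{-1}\big|\operatorname{Cov}(z_{\ell,j}-\hat z^t_{\ell,j},h^{\le t})\big|^2.$$

By (16) and (17), $R^2_{\ell,t}(\lambda)\le\rho_{\ell,t}+o(1)$. The table is therefore $\rho$, and (16) gives the accuracy. This proves Theorem 1(b). $\square$

## D SHARP ZIPPERING AND THE DEPTH HIERARCHY

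Using the rows of the student's readout in Definition 2 gives

$$\text{accuracy}\le R^2_{L+1,T}(\lambda)+\lambda\Lambda^2+o(1).\tag{18}$$

Thus the upper limit of the accuracy is at most $\rho_{L+1,T}$.

*Proof of Theorem 2.* By (1) and monotonicity in $t$,

$$a\rho_{\ell,T}\le\rho_{\ell+1,T}\le a\rho_{\ell,T}+J(\rho_{\ell,T})=K(\rho_{\ell,T}).$$

Iterating both inequalities and using (18) proves (2).

For sharpness, consider any sequence with $r_1=1$ and $ar_k\le r_{k+1}\le K(r_k)$. Set $T=L$ and

$$e_{k,t}=(r_{k+1}-ar_k)\mathbf 1_{t\ge k}.$$

The resulting array has $\rho_{k,t}=r_k$ whenever $t\ge k-1$, so it is feasible. By continuity, $r_\ell$ can take any value in $[a^{\ell-1},1]$. Choose the value on the right of (2), and put $r_{k+1}=K(r_k)$ for $k\ge\ell$. Then $r_{L+1}\ge r$, and Theorem 1(b) supplies the students.

By convexity, $(1-K(s))/(1-s)$ is increasing. It exceeds one on $(0,1)$ and tends to $\chi$ as $s\uparrow1$. Applying this at $s=K^{-i}(r)\ge r$ for $i=1,\dots,m$ proves both estimates. $\square$

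*Proof of Theorem 3.* Conditioning on the number of children of the root gives the recursion for $p_{L,T}$. By induction, every feasible array satisfies $\rho_{\ell,t}\le p_{\ell-1,t}$. The array $p_{\ell-1,t}$ is itself feasible.

Any sequence of students has a subsequence with a table. Theorem 1(a) and (18) therefore give the upper bound on the best accuracy, and Theorem 1(b) attains it. We always have $N_L\le L$. Since $a<1$, the event $N_L=L$ has positive probability. Hence $p_{L,T}<1$ exactly when $T<L$.

For the last claim we use the Hammersley–Kingman–Biggins theorem (Biggins, 1976). Consider a supercritical branching random walk that never dies out, with

$$m(s)=\mathbb E\sum_{\text{children}}e^{s\cdot\text{displacement}}<\infty\qquad(s\ge0).$$

The theorem states that the maximal position in generation $L$, divided by $L$, converges almost surely to $\inf_{s>0}s^{-1}\log m(s)$.

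Give a child displacement one if its parent is branching, and zero otherwise. Every vertex has a child, and the mean number of children is $\chi>1$. The maximal position is $N_L$, and $m(s)=a+(\chi-a)e^s$. Thus $N_L/L\to\kappa$ almost surely, which proves the claim. $\square$
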